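# Almost Sure Conditioning on Stochastic Processes via Signatures: The Exact Summability Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alaifari and Schell showed that conditional expectations given a stochastic process are $L^2$-limits of least squares fits on its robust signature, and almost sure limits if the $L^2$-errors are summable. We determine the exact summability condition for every schedule of truncation levels and ridge penalties that raises the level and at least halves the penalty in each step. The fits converge almost surely if the decrements of the optimal values are summable against $\log^2(2B_k)$, where $B_k$ is an explicit overlap number of the schedule. For the usual normalisations, and for each schedule with $B_k\to\infty$, no weight of smaller order suffices. Almost sure convergence therefore holds for all joint laws if and only if $(B_k)$ is bounded. The same criterion decides strong universal pointwise consistency of signature ridge regression.

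**Keywords:** conditional expectation, conditional distribution, robust signature, almost sure convergence, maximal inequality, ridge regression.

## 1 Introduction

A forecast is made from the trajectory that was actually observed. When a conditional expectation is computed through a sequence of increasingly rich regressions, one therefore wants the forecasts to converge at that trajectory. Convergence in mean square does not ensure this.

Let $X$ and $Y$ be processes, let $\phi(X)$ be the robust signature of $X$, and let $Z=\mathbb Y^\Lambda$ be the robust signature of $Y$. The main theorem of Alaifari and Schell [1, Theorem 4.5] concerns linear functions $\psi_k(X)$ of $\phi(X)$ that form a minimizing sequence for $\mathbb E\|Z-\psi(X)\|^2$. It states that they converge to $\mathbb E[Z\,|\,X]$ in $L^2$, and that they converge almost surely provided

$$\sum_k\big\|\psi_k(X)-\mathbb E[Z\,|\,X]\big\|_{L^2}<\infty. \tag{1}$$

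Condition (1) is a strong requirement on an unknown law, and no choice of levels and penalties can guarantee it (Remark 3.8). This paper answers the question

$$\textit{What is needed for signature regressions to converge almost surely?}$$

Let $\psi_k$ be the fit with truncation level $N_k$ and ridge penalty $\lambda_k$, where $N_{k+1}>N_k$, $0\le\lambda_{k+1}\le\lambda_k/2$ and $\lambda_kN_k\le1$. (Untruncated fits are also treated below.) Let $\gamma_k$ be the optimal value of the $k$-th problem. Let $B_k$ be the largest number of the intervals $[\log N_i,1/\lambda_i]$, $i\le k$, that share a point. Theorem 3.6 replaces (1) by

$$\sum_k(\gamma_{k-1}-\gamma_k)\log^2(2B_k)<\infty. \tag{2}$$

Condition (1) implies (2) even with the much larger weight $k$. The weight in (2) is optimal for each individual schedule, already for processes $Y$ with two possible trajectories.

If $(B_k)$ is bounded, then (2) is dominated by a telescoping sum, so almost sure convergence holds **for every joint law**. This is the case for $N_k=1/\lambda_k$ with $N_{k+1}=2^{N_k}$. If $(B_k)$ is unbounded, then for some law the fits are almost surely unbounded. This is the case for every unpenalised schedule, and whenever $N_k=1/\lambda_k$ is a fixed iterated exponential of $k$.

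The closest earlier results concern integrated errors. Robust signatures are due to Chevyrev and Oberhauser [6], and their $L^p$-density was obtained independently of [1] in [4]. Chevyrev et al. [5] prove $L^2$-convergence of orthogonal expansions in the ordinary signature. Bayer and Kellermann [3] prove consistency and excess risk bounds for signature kernel ridge regression. Horvath et al. [9] obtain $L^2$-rates for smooth functionals of diffusions; their pointwise results assume that the residual decays at the test path. Local averaging with signature metrics is studied in [2]. To our knowledge, (1) has remained the only general criterion for almost sure convergence of these least squares fits.

Several of our ideas come from the theory of orthogonal series. The weight $\log^2k$ and its optimality among all orthonormal systems are due to Rademacher [13] and Menshov [12]. For $\lambda_k\equiv0$, the sufficiency of (2) is their theorem. Lemma 3.3 is a version of the Hilbert-type matrix used in proofs of Menshov's theorem, see [10]. Marcinkiewicz [11] showed that every orthonormal system has an almost everywhere convergent subsequence of partial sums, with indices depending on the system. Our contribution is the law-independent quantity $B_k$, with matching upper and lower bounds for every schedule.

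Section 2 introduces the regression problems and their solution operators. Section 3 compares these operators with a martingale (Section 3.1), constructs laws on which they oscillate (Section 3.2), and proves the main theorem (Section 3.3). Section 4 treats conditional distributions and estimation from samples, and Section 5 states what remains open. Three elementary lemmas are proved in the appendix.

## 2 Least Squares on the Signature of Sequential Data

Throughout, $\log$ is the logarithm to base 2 and $1/0=\infty$.

### 2.1 The Robust Signature

Let $\mathcal X$ be the separable Banach space of absolutely continuous paths $x:[0,1]\to\mathbb R^d$ with $x_0=0$, normed by $\|x\|=\int_0^1|\dot x_t|\,dt$. The starting point is fixed because signatures only see increments. Put $x^0_t=t$. For a word $w=i_1\cdots i_n$ over $\{0,\dots,d\}$, let

$$\mathfrak{sig}_w(x)=\int_{0<t_1<\dots<t_n<1}dx^{i_1}_{t_1}\cdots dx^{i_n}_{t_n},\qquad \mathfrak{sig}_\emptyset=1.$$

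Let $\mathcal H$ be the $\ell^2$-space over all words. As in [1, 6], a *robust signature* is a continuous injection $\phi:\mathcal X\to\mathcal H$ of the form

$$\phi_w(x)=\rho(x)^{|w|}\,\mathfrak{sig}_w(x),\qquad \rho(x)>0,\qquad \|\phi(x)\|\le R .$$

Necessarily $R\ge1$. We fix such a map and write $\phi^{\le N}$ for its restriction to words of length at most $N$.

A *signature polynomial* is a finite sum $g=\sum_wa_w\phi_w$, considered together with its coefficients. Its *level* is the largest length of a word that occurs, and $|g|_1:=\sum_w|a_w|$. By the shuffle identity, a product of signature polynomials $g_i$ of levels $n_i$ is a signature polynomial of level at most $n=\sum n_i$, with

$$\Big|\prod_ig_i\Big|_1\le n!\prod_i|g_i|_1. \tag{3}$$

Signature polynomials are dense in $L^2(\mu)$ for every Borel probability measure $\mu$ on $\mathcal X$ [1, Proposition 4.3 and (48)].

We call $\phi$ *flat* if $\rho=1$ near the zero path. We call it *damped* if $\|\phi-\phi^{\le n}\|\le R2^{-n}$ on $\mathcal X$ for all $n$. Flatness is needed only for the lower bounds, and damping only for levels above $1/\lambda$.

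**Remark 2.1.** The construction in [6, Section 3.2] chooses $\rho$ so that $\|\phi\|^2=\Psi(\|\mathfrak{sig}\|)$, for a suitable bounded injective $\Psi$. It is flat if $\Psi(r)=r^2$ for $r\le4$. Conjugating this normalisation with the dilation by 2 gives a robust signature that is both flat and damped. ◆

### 2.2 Schedules and Their Overlap

**Definition 2.2.** A *schedule* is a sequence of levels $N_k\in\{1,2,\dots,\infty\}$ and penalties $\lambda_k\in[0,1]$, $k\ge1$, such that

$$N_{k+1}\ge N_k+1,\qquad \lambda_{k+1}\le\lambda_k/2,\qquad M_k:=\min(N_k,1/\lambda_k)<\infty .$$

If $\phi$ is not damped, we also require $N_k\le1/\lambda_k$. The *windows* and *overlap numbers* of the schedule are

$$I_k:=[\log M_k,\;1/\lambda_k],\qquad B_n:=\max_{t\in\mathbb R}\#\{k\le n: t\in I_k\}.$$

Both endpoints of $I_k$ are nondecreasing in $k$. Also $B_1=1$ and $B_n\le B_{n+1}\le B_n+1$.

**Example 2.3.** Define the tower $\tau_0=1$, $\tau_{j+1}=2^{\tau_j}$.

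- If $\lambda_k\equiv0$, then $B_n=n$, whatever the levels.
- If $\lambda_k=2^{-k}$, with $N_k=k$ or $N_k=\infty$, then $B_n\sim n$.
- If $N_k=1/\lambda_k$ is a fixed iterate of $t\mapsto2^t$ evaluated at $k$, then again $B_n\sim n$.
- If $1/\lambda_k=\tau_k$, with $N_k=\tau_k$ or $N_k=\infty$, then $I_k=[\tau_{k-1},\tau_k]$ and $B_n\le2$. ◆

### 2.3 The Solution Operators

Let $X$ be an $\mathcal X$-valued random variable with law $\mu$. Let $Z$ be square-integrable with values in a separable Hilbert space $\mathcal K$. The choices $Z=\mathbb Y^\Lambda$ and $\mathcal K=\mathbb R^m$ correspond to Theorem 4.5 and Corollary 4.6 of [1]. Put $f(x)=\mathbb E[Z\,|\,X=x]$ and $\gamma=\mathbb E\|Z-f(X)\|^2$.

The $k$-th problem of a schedule is

$$\gamma_k:=\min_{(a_w)\subset\mathcal K}\ \mathbb E\Big\|Z-\sum_{|w|\le N_k}a_w\phi_w(X)\Big\|^2+\lambda_k\sum_{|w|\le N_k}\|a_w\|^2. \tag{4}$$

Its solution $\psi_k=\sum a_w\phi_w$ is unique $\mu$-almost everywhere. We set $\gamma_0=\mathbb E\|Z\|^2$ and $\Delta_k=\gamma_{k-1}-\gamma_k$.

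**Lemma 2.4.** *There are compact self-adjoint operators $0=S_0\le S_1\le\dots\le I$ on $L^2(\mu)$ which, applied coordinatewise in $\mathcal K$, satisfy $\psi_k=S_kf$ and $\gamma_k-\gamma=\langle(I-S_k)f,f\rangle$. For $k\le l$,*

$$\|\psi_l-\psi_k\|_{L^2}^2\le\gamma_k-\gamma_l,\qquad \|f-\psi_k\|_{L^2}^2\le\gamma_k-\gamma\longrightarrow0. \tag{5}$$

*A competitor in (4) with objective value at most $\gamma_k+\epsilon$ lies within $\sqrt\epsilon$ of $\psi_k$ in $L^2$.*

*Proof.* The problem decouples over an orthonormal basis of $\mathcal K$. Let $Ja=\langle a,\phi^{\le N_k}\rangle$, which defines a Hilbert–Schmidt operator into $L^2(\mu)$. The normal equations give $S_k=JJ^*(JJ^*+\lambda_k)^{-1}$ if $\lambda_k>0$. If $\lambda_k=0$, they give the projection onto the finite-dimensional range of $J$. They also give the formula for $\gamma_k$ and the last assertion.

For every $f$, the values $\gamma_k$ decrease, so the $S_k$ increase. By density, $\gamma_k\to\gamma$. Finally, $0\le T\le I$ implies $\|Tf\|^2\le\langle Tf,f\rangle$, which yields (5). □

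In particular $\sum_k\Delta_k=\|f\|_{L^2}^2$. For finite levels, $(\psi_k)$ is a minimizing sequence in the sense of [1].

## 3 Computing Conditional Expectations Almost Surely

### 3.1 Comparison with a Martingale

The first result places each penalised $S_k$ between two conditional expectations. The filtration depends on $\mu$, but the thresholds do not.

**Proposition 3.1.** *There is an integer $c=c(d,R)\geq 1$ with the following property. For every $\mu$ there are finite $\sigma$-algebras $\mathcal G_1\subseteq\mathcal G_2\subseteq\cdots$ on $\mathcal X$, with conditional expectation operators $E_j$, such that for all $j,k\ge1$:*

*(a) if $1/\lambda_k\le\tau_j$, then $\|S_k(I-E_j)\|\le3R\,2^{-j}$;*

*(b) if $M_k\ge\tau_{j+c}$, then $\|(I-S_k)E_j\|\le2\cdot2^{-j}$.*

*Proof.* It suffices to treat $\mathcal K=\mathbb R$. Let $q_j$ be the number of words of length at most $\tau_j$. Let $h_j$ be the largest integer power of 2 not exceeding $(q_j\tau_j^2)^{-1}$. With $\eta_0=1$, put

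$$n_j=(2R/h_j+2)^{q_j},\qquad \eta_j=\frac{\eta_{j-1}}{n_j\tau_j^4},\qquad b_j=\Big\lceil\Big(\frac{8^jq_jR}{h_j\eta_j^2}\Big)^2\Big\rceil .$$

*Choosing a grid.* For $\theta\in[0,1]$, divide $\mathbb R^{q_j}$ into half-open cubes by using the points $\theta+h_j\mathbb Z$ in each coordinate. Call the nonempty preimages of these cubes under $\phi^{\le\tau_j}$ the *$j$-cells*. There are at most $n_j$ of them, and they refine the $(j-1)$-cells.

For $x\in\mathcal X$, define a random vector $V_j(x)\in\mathbb R^{q_j}$ as follows. Its $w$-th coordinate is the average of $b_j$ variables with values $\pm R$ and mean $\phi_w(x)$, and all $q_jb_j$ variables are independent. Let $e_j(\theta)$ be the $\mu$-average of the probability that $V_j(x)$ and $\phi^{\le\tau_j}(x)$ lie in different cubes.

Two reals $u,u'$ are separated by the grid for a set of $\theta$ of measure at most $|u-u'|/h_j$. Hence

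$$\int_0^1e_j(\theta)\,d\theta\le\frac{q_jR}{h_j\sqrt{b_j}}\le8^{-j}\eta_j^2 .$$

Thus $\sum_j4^j\eta_j^{-2}e_j$ has integral at most 1. We may therefore fix $\theta$ with $e_j(\theta)\le4^{-j}\eta_j^2$ for all $j$.

*Choosing the filtration.* Starting from the trivial $\sigma$-algebra $\mathcal G_0$, we construct $\mathcal G_j$ so that its atoms are unions of $j$-cells and have mass at least $\eta_j$. Call a $j$-cell *heavy* if its mass is at least $\eta_j$, and *light* otherwise. Every atom of $\mathcal G_{j-1}$ contains a heavy cell, since $\eta_{j-1}\ge n_j\eta_j$. Within each such atom, attach all light cells to one heavy cell. The resulting sets are the atoms of $\mathcal G_j$.

*Proof of (a).* The light cells have total mass at most $\tau_j^{-4}$. Comparing $\phi^{\le\tau_j}$ on each atom with its value at a point of the heavy cell gives

$$\|(I-E_j)\phi^{\le\tau_j}\|_{L^2}^2\le q_jh_j^2+4R^2\tau_j^{-4}\le5R^2\tau_j^{-4}.$$

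If $N_k>\tau_j\ge1/\lambda_k$, then $\phi$ is damped, and the higher levels contribute at most $R^24^{-\tau_j}\le R^2\tau_j^{-4}$. So in either case $\|(I-E_j)\phi^{\le N_k}\|_{L^2}\le3R\tau_j^{-2}$.

Comparison with the zero competitor shows that the coefficient vector of $S_kf$ has norm at most $\lambda_k^{-1/2}\|f\|_{L^2}$. Therefore $\|(I-E_j)S_k\|\le3R\tau_j^{-3/2}\le3R\,2^{-j}$. Taking adjoints proves (a).

*Proof of (b).* For an atom $A$ of $\mathcal G_j$, let $g_A(x)$ be the probability that $V_j(x)$ falls into one of the cubes defining $A$. This is Bernstein's polynomial approximation, and $\|\mathbb 1_A-g_A\|_{L^2}^2\le e_j(\theta)$.

The function $g_A$ is a sum of at most $2^{q_jb_j}$ products of $q_jb_j$ factors $(1\pm\phi_w/R)/2$. By (3), it has level at most $r_j=q_jb_j\tau_j$, and $|g_A|_1\le2^{r_j}r_j!$. Suppose that

$$M_k\ge Q_j:=4^j\eta_j^{-2}(2^{r_j}r_j!)^2 .$$

Using $g_A$ as a competitor, (5) gives $\|(I-S_k)\mathbb 1_A\|_{L^2}^2\le2\cdot4^{-j}\eta_j^2$. A unit vector $\sum_Ac_A\mathbb 1_A$ satisfies $\sum_A|c_A|\le(\sum_A1/\mu(A))^{1/2}\le1/\eta_j$. This yields the bound in (b).

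Finally, $1/\eta_j\le(n_j\tau_j^4)^j$ and $j\le\tau_j$. So $Q_j$ is bounded by an expression in $\tau_j,d,R$ with a fixed number of sums, products and exponentiations. Hence $Q_j\le\tau_{j+c}$ for some $c=c(d,R)$. □

For groups of overlapping windows we use the Rademacher–Menshov inequality in the following form.

**Lemma 3.2.** *Let $s_0=0,s_1,\dots$ be a finite or infinite sequence in $L^2(\mu;\mathcal K)$. Suppose that $\|s_{l'}-s_l\|_{L^2}^2\le\sum_{l<p\le l'}e_p$ for all $l<l'$, and that $V=\sum_pe_p\log^2(2p)<\infty$. Then $\int\sup_l\|s_l\|^2\,d\mu\le9V$. If the sequence is infinite, it converges almost everywhere.*

*Proof.* See Appendix A.1. □

### 3.2 Hiding an Orthogonal System in a Process

In this subsection, $\phi$ is flat and $B_k\to\infty$. We fix weights $0=\omega_0\le\omega_1\le\cdots$ with $\omega_k=o(\log^2B_k)$.

We will perturb a process in $m$ directions that become visible to the regression one after another. A small additional mass, spread over a grid, forces every fit to be almost affine in these directions. The fits then reproduce the partial row sums of the following matrix.

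**Lemma 3.3.** *Let $m\ge16$ be a square, and let*

$$H_{ij}=\frac1m\Big(1+\cot\frac{\pi(i-j+\frac12)}m\Big),\qquad 1\le i,j\le m .$$

*Then $H$ is orthogonal and its rows sum to 1. Moreover, $\sum_{j\le i}H_{ij}\ge(\ln m)/(4\pi)$ whenever $\sqrt m\le i\le m-\sqrt m$.*

The next lemma selects the steps at which the directions become visible. Write $D_k=\min(N_k,\lceil\log(1/\lambda_k)\rceil)$.

**Lemma 3.4.** *For all large $m$ there are indices $k_j=k_0+jm^2$, $0\le j\le m$, and an integer $D\ge m^4$ such that*

$$m^4<k_0<k_m\le\min\{n:B_n=5m^4\},\qquad D_{k_m}\le D,\qquad \log D\le\sqrt{\log(1/\lambda_{k_0})}.$$

*Proofs.* See Appendices A.2 and A.3. □

We use only paths that move in the first coordinate, and regard them as scalar paths. Let $U$ be an open ball of such paths, centred at 0, on which $\phi=\mathfrak{sig}$. For a pair $(X,Z)$ with $X\in U$ and $Z$ real and bounded, define

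$$W(X,Z)=\sum_{k\ge0}(\omega_{k+1}-\omega_k)\gamma_k .$$

The map $Z\mapsto W(X,Z)^{1/2}$ is subadditive, because each $\gamma_k^{1/2}$ is a seminorm in $Z$.

Each $\gamma_k$ is an infimum of weakly continuous functions of the law, as long as $Z$ ranges in a fixed bounded interval. It is therefore upper semicontinuous. For a fixed signature polynomial $f$ and $Z=f(X)$, we also have $\gamma_k\le\lambda_k|f|_1^2$ once $N_k$ exceeds the level of $f$. This bound is summable against $\omega_{k+1}$, so

$$X_n\to X\text{ in law}\quad\Longrightarrow\quad\limsup_nW(X_n,f(X_n))\le W(X,f(X)). \tag{6}$$

Let $\mathcal M$ be the Polish space of laws on $U\times[-1,1]$ with the weak topology. Call $(X,Z)$ *elementary* if $X$ takes finitely many values, all of them nonzero polynomial paths, and $Z$ is a function of $X$ with $|Z|<1$.

**Proposition 3.5.** *Let $(X,Z)$ be elementary with $W(X,Z)<1$, and let $A\ge1$. Arbitrarily close to its law there is the law of an elementary pair $(X',Z')$ with $W(X',Z')<1$, such that*

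$$\mathbb P\big(\sup\nolimits_k|\psi_k|>A\big)>1-1/A \tag{7}$$

*holds for every law in a neighbourhood of that of $(X',Z')$. In (7), the fits are computed under the law in question and evaluated at its path.*

*Proof.* Let $m\to\infty$ through squares, with $k_j$ and $D$ as in Lemma 3.4. Constants may depend on all the fixed data, but not on $m$. We call a quantity *negligible* if it is $O(m^{-p})$ for every $p$, uniformly in the indices involved.

Let $p_i$ be the Legendre polynomial of degree $i$ on $[0,1]$, with $p_i(1)=1$. Put

$$u_i=\int_0^\cdot p_i(t)\,dt,\qquad L_i(x)=(2i+1)\int_0^1p_i(t)\,dx_t .$$

Then $\|u_i\|\le1$, and $L_i(u_j)$ equals 1 if $i=j$ and 0 otherwise. The absolute values of the coefficients of $p_i$ sum to at most $6^i$, and $\int t^n\,dx_t=n!\,\mathfrak{sig}_{0\cdots01}(x)$. Hence, on $U$, $L_i$ is a signature polynomial of level $i+1$ with $|L_i|_1\le(2i+1)6^ii!$.

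Let $n_0$ bound the degrees of the values of $X$. These values are separated by $L_0,\dots,L_{n_0-1}$ and annihilated by the remaining $L_i$. By interpolation, $Z=f(X)$ for a polynomial $f$ in $L_0,\dots,L_{n_0-1}$.

We also use the derivative formula

$$\partial_v\,\mathfrak{sig}_w(x)=\sum_{w=w'1w''}\int_0^1\mathfrak{sig}_{w'}(x|_{[0,t]})\,\mathfrak{sig}_{w''}(x|_{[t,1]})\,dv_t . \tag{8}$$

Level $n$ of the signature of a path of length $L$ has norm at most $L^n/n!$. Thus (8) gives $\|\partial_v\phi(x)\|\le C\|v\|$ on $U$.

**Step 1: Directions.** We construct a number $\delta\in(0,1)$, signature polynomials $\ell_1,\dots,\ell_m$, and, for each value $x$ of $X$, paths $v_1,\dots,v_m$ in $\operatorname{span}\{u_i:i\ge n_0\}$ of norm at most $m^{-2}$. Writing $x_\xi=x+\sum_j\xi_jv_j$, they will have the following properties.

- **(P1)** $(mD)^m=\delta^{-o(1)}$. In particular, positive powers of $\delta$ are negligible.
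- **(P2)** $\ell_j$ has level at most $N_{k_j}$, and $\ell_1$ is a multiple of $L_{n_0+1}$ with $\ell_1(x_\xi)=\xi_1$. Moreover, $|\ell_j(x_\xi)|\le\delta^{-1/4}$ on $[-1,1]^m$, and $|\ell_j(x_\xi)-\xi_j|\le\delta^{3/2}$ on $[-\delta,\delta]^m$.
- **(P3)** $\lambda_{k_j}^{1/2}|\ell_j|_1/\delta$ is negligible.
- **(P4)** If $g=\langle a,\phi\rangle$ has level at most $N_{k_j}$ and $\lambda_{k_j}\|a\|^2\le1$, then $\delta\,\partial_{v_i}g(x)$ is negligible for $i>j$, uniformly in $g$.

*Case I: all penalties are positive.* Set

$$\delta=\lambda_{k_0}^{1/4},\qquad \alpha_j=2^{-m^2/4}\lambda_{k_{j-1}}^{1/2}/\delta,\qquad v_j=\alpha_ju_{n_0+j},\qquad \ell_j=L_{n_0+j}/\alpha_j .$$

With $s=\log(1/\lambda_{k_0})\ge m^4$, Lemma 3.4 gives $m\log(mD)=O(s^{3/4})$. This proves (P1). We have $\alpha_j\le\delta\le m^{-2}$ and $\ell_j(x_\xi)=\xi_j$. Since $N_{k_0}>m^4$, (P2) follows.

Because $\lambda_{k_j}\le2^{-m^2}\lambda_{k_{j-1}}$, the quantity in (P3) is at most $m^{O(m)}2^{-m^2/4}$. The quantity in (P4) is at most $C\delta\alpha_i\lambda_{k_j}^{-1/2}\le C2^{-m^2/4}$. For later use, note that $\alpha_1\ge\delta^2$.

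*Case II: the penalties are eventually zero.* For large $m$, all $\lambda_{k_j}$ vanish and (P3) is trivial. Take $v_1=m^{-2}u_{n_0+1}$ and $\ell_1=\tilde\ell_1=m^2L_{n_0+1}$. Let $e\ge1$ be the degree of $x$. For $j\ge2$ and $N=N_{k_{j-1}}$, put

$$v_j=m^{-2}u_{e(N-1)+1},\qquad \tilde\ell_j(y)=\int_0^1(y_t)^N\,dt=N!\,\mathfrak{sig}_{1\cdots10}(y).$$

For $|w|\le N$, the integrand in (8) is a polynomial of degree at most $e(N-1)$. By orthogonality of the $p_i$, the derivatives in (P4) therefore vanish.

The derivative of $\tilde\ell_j$ at $x$ is integration against $N\int_t^1(x_r)^{N-1}dr$, which has degree exactly $e(N-1)+1$. So $\partial_{v_i}\tilde\ell_j(x)$ is nonzero for $i=j$ and zero for $i>j$. Inverting this triangular matrix gives $\ell_{j,x}\in\operatorname{span}(1,\tilde\ell_1,\dots,\tilde\ell_j)$ with $\ell_{j,x}(x_\xi)=\xi_j+O_m(|\xi|^2)$.

Let $\chi_x$ be a polynomial in $L_0,\dots,L_{n_0-1}$ that equals 1 at $x$ and 0 at the other values of $X$. For $j\ge2$, set $\ell_j=\sum_x\chi_x\ell_{j,x}$. Its level is at most $N_{k_{j-1}}+O(1)\le N_{k_j}$. None of these choices involves $\delta$. Hence (P1) and (P2) hold if $\delta$ is chosen small enough in terms of $m$.

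**Step 2: The new pair.** Let $\nu\in\{D+1,D+2\}$ be even. Let $\Gamma\subset[-1,1]^m$ be the product grid formed from the zeros of the Chebyshev polynomial $T_\nu$. Let $\iota$ be uniform on $\{1,\dots,m\}$, let $\sigma$ be an independent fair sign, and put $\zeta_j=\sigma H_{\iota j}$. By Lemma 3.3, the $\zeta_j$ are centred and orthogonal, $|\zeta_j|\le1$, and $\sum_j\zeta_j=\sigma$.

Independently of $X$, choose $\xi$ as follows:

- with probability $1-\delta^3$, take $\xi=\delta\zeta$ (the *main event*);
- with probability $\delta^3$, take $\xi$ uniformly from $\Gamma$ (the *grid event*).

With $\varepsilon=4\pi(A+2)/\ln m$, define

$$h_0=\frac\varepsilon\delta\sum_{j=1}^m\ell_j,\qquad h=T_\nu(0)\,T_\nu(\ell_1)\,h_0,\qquad X'=X_\xi,\qquad Z'=f(X')+h(X').$$

Then $\|X'-X\|\le1/m$ and $f(X')=f(X)$. On the grid event, $h(X')=0$. On the main event, $h(X')-\varepsilon\sigma$ is negligible, by (P1), (P2), $T_\nu(0)^2=1$ and $|T_\nu'|\le\nu^2$. So $(X',Z')$ is elementary for large $m$, and its law tends to that of $(X,Z)$.

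**Step 3: The fits are partial sums.** Fix $j\in\{1,\dots,m\}$, and let $g=\langle a,\phi\rangle$ be the fit $\psi_{k_j}$ for $(X',Z')$. Then $\mathbb Eg(X')^2\le1$ and $\lambda_{k_j}\|a\|^2\le1$.

The part of $g$ above level $D$ is negligible on $U$. Indeed, it vanishes unless $N_{k_j}>D$. In that case $\log(1/\lambda_{k_j})\le D$, so it is bounded by $2^{D/2}\sum_{n>D}C^n/n!$.

Let $G_x(\xi)$ be the remaining part of $g$, evaluated at $x_\xi$. It is a polynomial in $\xi$ of degree at most $D<\nu$. Each grid point carries mass at least $c\,\delta^3\nu^{-m}$, so $|G_x|\le C\nu^{m/2}\delta^{-3/2}$ on $\Gamma$.

We use two classical bounds for univariate polynomials $p$ of degree less than $\nu$ on $[-1,1]$, see [7]. Discrete Chebyshev expansion gives $\|p\|_\infty\le2\nu\max_{T_\nu(t)=0}|p(t)|$, and Markov's inequality gives $\|p'\|_\infty\le\nu^2\|p\|_\infty$. Applied coordinatewise, they bound all second derivatives of $G_x$ on the cube by $D^{O(m)}\delta^{-3/2}$.

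On $[-\delta,\delta]^m$, the first-order Taylor remainder of $G_x$ is therefore at most $(mD)^{O(m)}\delta^{1/2}$, which is negligible by (P1). By (P4), the linear terms with index $i>j$ are negligible too. Thus, on the main event, $g(X')$ differs negligibly from an element $\tilde g$ of

$$\mathcal V_j=\Big\{b_0(X)+\sum_{i\le j}b_i(X)\zeta_i\ :\ b_0,\dots,b_j\text{ arbitrary functions}\Big\}.$$

Let $\|\cdot\|_*$ be the $L^2$-norm conditional on the main event, and put $F_j=f(X)+\varepsilon\sum_{i\le j}\zeta_i$. Then $F_j$ is the orthogonal projection of $F_m$ onto $\mathcal V_j$. Also $Z'-F_m$ is negligible on the main event.

Consider the competitor $f+(\varepsilon/\delta)\sum_{i\le j}\ell_i$. Its penalty is negligible by (P3) and $\lambda_{k_0}\le2^{-m^4}$. By (P2), its loss on the grid event is at most $m^2\delta^{1/2}$, and on the main event it differs negligibly from $F_j$. Since $g$ is optimal,

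$$\|\tilde g-F_j\|_*^2=\|F_m-\tilde g\|_*^2-\|F_m-F_j\|_*^2\quad\text{is negligible.}$$

Every value of $(X,\iota,\sigma)$ has probability at least $c/m$. Hence $\psi_{k_j}(X')-F_j$ is negligible everywhere on the main event, uniformly in $j$.

Now take $j=\iota$. If $\sqrt m\le\iota\le m-\sqrt m$, Lemma 3.3 gives $|F_\iota|\ge(A+2)-1$. Consequently,

$$\mathbb P\Big(\max_{k\le k_m}|\psi_k(X')|>A\Big)\longrightarrow1. \tag{9}$$

**Step 4: The perturbation costs little.** We show that $W(X',h(X'))\to0$. In this step, $\gamma_k$ refers to the pair $(X',h(X'))$. For every $k$ we have $\gamma_k\le\mathbb Eh(X')^2\le2\varepsilon^2$.

The number $\beta=\lambda_{k_m}|h_0|_1^2$ is negligible by (P3). Moreover,

$$\mathbb E(h-h_0)(X')^2\le C\nu^4\delta^2+m^2\delta^{1/2}\le\delta^{1/3}.$$

Let $K=\lceil1/\delta\rceil$. The level of $h$ is at most $N_{k_m}+\nu(n_0+2)\le N_{k_m+K}$. The absolute values of the coefficients of $T_\nu$ sum to at most $3^\nu$. So in Case I, (3) and (P1) give

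$$|h|_1\le(C\delta^{-2})^\nu\,\big((\nu+1)(n_0+m+1)\big)!\;|h_0|_1\le2^{K/4}|h_0|_1 .$$

In Case II there is no penalty to estimate. Use $h_0$ as the competitor at step $k_m+i$ if $0\le i<K$, and use $h$ if $i\ge K$. This gives

$$\gamma_{k_m+i}\le\delta^{1/3}\,\mathbb 1_{\{i<K\}}+2^{-i/2}\beta .$$

Since $B_{k_m+i}\le5m^4+i$, we obtain

$$W(X',h(X'))\le2\varepsilon^2\omega_{k_m}+C\delta^{1/3}\log^2(5m^4+K)+C\beta\log^2m .$$

The first term tends to zero because $\omega_{k_m}=o(\log^2m)$. The other two are negligible. Subadditivity and (6) now give $W(X',Z')<1$ for large $m$. Fix such an $m$ for which the probability in (9) exceeds $1-1/A$.

**Step 5: Stability.** If $\lambda_k>0$, the coefficient vector of $\psi_k$ is

$$\big(\mathbb E[\phi^{\le N_k}\otimes\phi^{\le N_k}]+\lambda_k\big)^{-1}\mathbb E[Z\phi^{\le N_k}].$$

The integrands are bounded and continuous, with values in separable Hilbert spaces. So $\psi_k$ depends continuously on the law, uniformly on $U$. If $\lambda_k=0$, the same holds near any law for which the $L^2$-norm is nondegenerate on the finite-dimensional space of functions on $U$ of level at most $N_k$.

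In Case II we arrange this nondegeneracy for all $k\le k_m$. Nonzero polynomial paths are dense in $U$, so finitely many of them determine every function of level at most $N_{k_m}$. Mix the law of $X'$ with weight $\eta$ on the uniform law on these paths. Keep the response at old points and set it to 0 at new points.

The resulting pair is elementary, and its response is a signature polynomial that does not depend on $\eta$. By (6), it satisfies $W<1$ for small $\eta$. As $\eta\to0$, its fits are asymptotically optimal for the old problems. By the last assertion of Lemma 2.4, they converge to the old fits at every old point. The probability in (9) thus still exceeds $1-1/A$ for small $\eta$, and we rename this pair $(X',Z')$.

In both cases, finite support lets us replace the threshold $A$ in (9) by some $A'>A$ without changing the event. The set $\{\max_{k\le k_m}|\psi_k|>A'\}$ is open. The portmanteau theorem and the continuity of the fits now give (7) in a neighbourhood. □

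### 3.3 The Exact Summability Condition

**Theorem 3.6.** *Fix a schedule with overlap numbers $(B_k)$.*

*(i) There is a constant $C=C(d,R)$ such that, for every process $X$ and every square-integrable $\mathcal K$-valued $Z$,*

$$\mathbb E\sup_k\|\psi_k(X)\|^2\le C\sum_{k\ge1}(\gamma_{k-1}-\gamma_k)\log^2(2B_k). \tag{10}$$

*The convergence $\psi_k(X)\to\mathbb E[Z\,|\,X]$ always holds in $L^2$. It holds almost surely if the series in (10) is finite.*

*(ii) Suppose that $\phi$ is flat and $B_k\to\infty$, and let $0\le\omega_k=o(\log^2B_k)$. Then there are a bounded process $X$ and a process $Y$ with two possible trajectories such that, for $Z=\mathbb Y^\Lambda$,*

$$\sum_{k\ge1}(\gamma_{k-1}-\gamma_k)\,\omega_k<\infty\qquad\text{and}\qquad\limsup_{k\to\infty}\|\psi_k(X)\|=\infty\quad\text{almost surely.}$$

*Proof.* (i) Convergence in $L^2$ is contained in (5). Assume that the series in (10), which we denote by $\Sigma$, is finite. Note that $\|f\|_{L^2}^2\le\Sigma$.

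Divide the indices into blocks with first elements $\kappa_1=1<\kappa_2<\cdots$, where $\kappa_{i+1}$ is the least $k$ with $\log M_k>1/\lambda_{\kappa_i}$. If $\lambda_{\kappa_i}=0$, the $i$-th block is infinite and is the last one.

*Within blocks.* If $\kappa_i+p$ lies in the $i$-th block, the windows $I_{\kappa_i},\dots,I_{\kappa_i+p}$ all contain $\log M_{\kappa_i+p}$. Hence $B_{\kappa_i+p}\ge p+1$. By (5), Lemma 3.2 applies to $s_p=\psi_{\kappa_i+p}-\psi_{\kappa_i}$ with $e_p=\Delta_{\kappa_i+p}$. It yields

$$\sum_i\ \mathbb E\sup_{k\text{ in block }i}\|\psi_k(X)-\psi_{\kappa_i}(X)\|^2\le9\Sigma. \tag{11}$$

It also yields almost sure convergence along an infinite block, if there is one.

*Between blocks.* For each $i$ with $\lambda_{\kappa_i}>0$, let $j_i$ be the least $j\ge1$ with $\tau_j\ge1/\lambda_{\kappa_i}$. Then

$$M_{\kappa_{i+1}}>2^{1/\lambda_{\kappa_i}}\ge2^{\tau_{j_i-1}}=\tau_{j_i}.$$

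So the $j_i$ increase strictly. With $c$ from Proposition 3.1 and $r=c+1$, it follows that $M_{\kappa_i}\ge\tau_{j_{i-r}+c}$ for $i>r$.

Write $\mathsf E_i=E_{j_i}$ and decompose

$$S_{\kappa_i}-\mathsf E_{i-r}=S_{\kappa_i}(I-\mathsf E_i)+S_{\kappa_i}(\mathsf E_i-\mathsf E_{i-r})-(I-S_{\kappa_i})\mathsf E_{i-r}.$$

By Proposition 3.1, the first and third terms have norm at most $C2^{-i}$. Orthogonality of martingale differences gives $\sum_{i>r}\|(\mathsf E_i-\mathsf E_{i-r})f\|_{L^2}^2\le r\|f\|_{L^2}^2$. Therefore

$$\sum_{i>r,\ \lambda_{\kappa_i}>0}\|\psi_{\kappa_i}-\mathsf E_{i-r}f\|_{L^2}^2\le C\|f\|_{L^2}^2. \tag{12}$$

At most $r+1$ blocks are omitted from (12), and for these $\|\psi_{\kappa_i}\|_{L^2}\le\|f\|_{L^2}$. Now (10) follows from (11), (12) and Doob's inequality.

If there are infinitely many blocks, the errors in (11) and (12) tend to zero almost surely. The Hilbert-valued martingale $(\mathsf E_if)$ converges almost everywhere, so $(\psi_k)$ does too. By (5), its limit is $f$.

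(ii) Replacing $(\omega_k)$ by its running maximum, we may assume that it is nondecreasing. Let $\mathcal M_0$ be the closure in $\mathcal M$ of the elementary laws with $W<1$. It is nonempty, since $Z=0$ is allowed.

For $A\in\mathbb N$, let $O_A$ be the interior of the set of laws that satisfy both (7) and $\sum_{k\le A}(\omega_{k+1}-\omega_k)\gamma_k<1$. The second condition is open, by upper semicontinuity. Proposition 3.5 therefore shows that $O_A\cap\mathcal M_0$ is dense in $\mathcal M_0$.

By Baire's theorem, some pair $(X,z)$ has its law in every $O_A$. Its fits are almost surely unbounded. Summation by parts gives $\sum_k\omega_k\Delta_k\le W(X,z)\le1$.

Choose paths $y_+$ and $y_-$ with distinct robust signatures. Choose a random sign $\sigma$ with $\mathbb E[\sigma\,|\,X,z]=z$, and put $Y=y_\sigma$. Then $\mathbb Y^\Lambda=b+\sigma b'$ for fixed vectors $b$ and $b'\ne0$. Its regression function is $b+fb'$, where $f$ is the regression function of $z$.

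The constant response 1 satisfies $\gamma_k\le\lambda_k$. Hence its decrements are summable against $\omega_k$, and $S_k1\to1$ almost everywhere by (5). The fits $(S_k1)b+(S_kf)b'$ of $\mathbb Y^\Lambda$ are thus almost surely unbounded. Finally, $\Delta_k$ is the nonnegative quadratic form of $S_k-S_{k-1}$ evaluated at the regression function. So $\sum_k\omega_k\Delta_k$ is finite for $\mathbb Y^\Lambda$ as well. □

**Corollary 3.7.** *If $\phi$ is flat, the following properties of a schedule are equivalent.*

*(a) $\sup_kB_k<\infty$.*

*(b) $\psi_k(X)\to\mathbb E[Z\,|\,X]$ almost surely for every $X$ and every square-integrable $Z$.*

*(c) $\psi_k(X)\to\mathbb E[\mathbb Y^\Lambda\,|\,X]$ almost surely for all processes $X$ and $Y$, where $Z=\mathbb Y^\Lambda$.*

*The implications (a)$\Rightarrow$(b)$\Rightarrow$(c) hold for every robust signature.*

*Proof.* Under (a), the series in (10) is at most $\log^2(2\sup_kB_k)\,\mathbb E\|Z\|^2$. This gives (b), and (c) is a special case of (b). If (a) fails, Theorem 3.6(ii) with $\omega_k\equiv1$ contradicts (c). □

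**Remark 3.8 (Comparison with (1)).** By Lemma 2.4, $\gamma_k-\gamma\le\|f\|_{L^2}\|f-\psi_k\|_{L^2}$. Thus (1) implies $\sum_kk\Delta_k=\sum_{k\ge0}(\gamma_k-\gamma)<\infty$, and hence (2).

On the other hand, for every schedule and every atomless $\mu$, condition (1) fails for some bounded $f$. Otherwise the uniform boundedness principle would give $\sum_k\|(I-S_k)f\|_{L^2}\le C\|f\|_\infty$. But along an orthonormal sequence of $\pm1$-valued functions, each summand tends to 1, because $S_k$ is compact. So Corollary 3.7 cannot be obtained from (1). ◆

**Remark 3.9 (Inexact solutions and best constants).** By Lemma 2.4, the almost sure conclusions persist if the $k$-th problem is solved only to accuracy $\epsilon_k$, with $\sum_k\epsilon_k<\infty$.

For a fixed schedule and flat $\phi$, the best law-independent constant in $\mathbb E\max_{k\le n}\|\psi_k(X)\|^2\le C_n\mathbb E\|Z\|^2$ has exact order $\log^2(2B_n)$. The upper bound is the proof of (10) restricted to $k\le n$. The lower bound is (9) with $f=0$ and the largest square $m$ such that $5m^4\le B_n$, since then $\mathbb E|Z'|^2\le2\varepsilon^2$. ◆

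## 4 Probabilistic and Statistical Applications

In this section all penalties are positive. Write $\Phi_k=\phi^{\le N_k}$ and $\mathcal C_k=\mathbb E[\Phi_k(X)\otimes\Phi_k(X)]$.

### 4.1 Conditional Distributions as a Single Limit

The almost sure formulas in [1, Corollary 5.2] use iterated limits. They require the law of $Y$ to have compact support and the event to be open or closed. All three restrictions can be removed.

**Corollary 4.1.** *Suppose that $\sup_kB_k<\infty$. For all processes $X,Y$ and every Borel set $A$, almost surely,*

$$\mathbb P(Y\in A\,|\,X)=\lim_{k\to\infty}\Big\langle(\mathcal C_k+\lambda_k)^{-1}\,\mathbb E\big[\mathbb 1_A(Y)\Phi_k(X)\big],\ \Phi_k(X)\Big\rangle .$$

*Proof.* Apply Corollary 3.7(b) to $Z=\mathbb 1_A(Y)$. □

### 4.2 Prediction from Samples

Let $(X_i,Z_i)$ be independent copies of $(X,Z)$, and fix $0<\vartheta<1/2$. For large $n$, let $k(n)$ be the largest $k$ with $\lambda_k\ge n^{-\vartheta}$. Let $\hat\psi_n$ solve problem (4) with index $k(n)$ for the empirical law of the first $n$ observations.

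Following the terminology of [8], we call $(\hat\psi_n)$ *strongly universally pointwise consistent* if, for every law with $\mathbb E\|Z\|^2<\infty$, almost surely $\hat\psi_n(x)\to f(x)$ for $\mu$-almost every $x$.

**Proposition 4.2.** *For every law with $\mathbb E\|Z\|^2<\infty$ that satisfies (2), almost surely $\hat\psi_n\to f$ $\mu$-almost everywhere. If $\phi$ is flat, then $(\hat\psi_n)$ is strongly universally pointwise consistent if and only if $\sup_kB_k<\infty$.*

*Proof.* We use the standard sample error identity for ridge regression, cf. [14]. Let $a_k$ and $\hat a_{n,k}$ be the population and empirical coefficients, and let $\hat{\mathcal C}_{n,k}$ be the empirical version of $\mathcal C_k$. The normal equations give

$$\hat a_{n,k}-a_k=(\hat{\mathcal C}_{n,k}+\lambda_k)^{-1}\,\frac1n\sum_{i\le n}\Big(\Phi_k(X_i)\otimes\big(Z_i-\psi_k(X_i)\big)-\lambda_ka_k\Big).$$

The summands are independent and centred, with second moment at most $R^2\mathbb E\|Z\|^2$. By Doob's inequality,

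$$\mathbb E\max_{2^r\le n<2^{r+1}}\|\hat a_{n,k}-a_k\|^2\le8R^2\,\mathbb E\|Z\|^2\;2^{-r}\lambda_k^{-2}.$$

Summing over all $k$ with $\lambda_k\ge2^{-(r+1)\vartheta}$ gives $O(2^{-r(1-2\vartheta)})$, which is summable in $r$. Hence $\sup_x\|\hat\psi_n(x)-\psi_{k(n)}(x)\|\to0$ almost surely.

Since $\lambda_{k+1}\le\lambda_k/2$, the sequence $k(n)$ takes every sufficiently large value. Both claims now follow from Theorem 3.6 and Corollary 3.7. □

For example, take $\lambda_k=2^{-k}$, so that the penalty has the customary order $n^{-\vartheta}$. The proof shows that the estimator is strongly consistent in $L^2(\mu)$ for every law with $\mathbb E\|Z\|^2<\infty$. Yet if $\phi$ is flat, there is a two-valued response for which its predictions are unbounded at almost every path.

## 5 Outlook

Theorem 3.6 gives the optimal weight over all laws. It does not say that (2) is necessary for each particular law, and regular processes may need less. The lower bound uses flatness, and we do not know whether it holds for every continuous normalisation.

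Schedules of bounded overlap grow at tower speed, so the criterion also shows how costly a distribution-free pointwise guarantee is for ridge regression. It would be useful to find natural classes of processes for which the schedule $N_k=k$, $\lambda_k=2^{-k}$ converges almost surely for every square-integrable response.

## Appendix A Remaining Proofs

### A.1 Proof of Lemma 3.2

Extend a finite sequence by keeping it constant. The sequence has an $L^2$-limit $s_\infty$, and

$$\|s_\infty\|_{L^2}^2\le V,\qquad\sum_{r\ge0}\|s_\infty-s_{2^r}\|_{L^2}^2\le\sum_pe_p\log(2p)\le V.$$

For $2^r\le l<2^{r+1}$, the interval $(2^r,l]$ is a union of at most $r$ dyadic intervals of distinct lengths. Apply the Cauchy–Schwarz inequality and sum over all dyadic subintervals of each of the $r$ possible lengths. This gives

$$\int\max_{2^r\le l<2^{r+1}}\|s_l-s_{2^r}\|^2\,d\mu\le r^2\sum_{2^r<p\le2^{r+1}}e_p .$$

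These bounds sum to at most $V$. Both assertions follow from $s_l=s_\infty+(s_{2^r}-s_\infty)+(s_l-s_{2^r})$. □

### A.2 Proof of Lemma 3.3

Put $c_r=\cot(\pi(r+\frac12)/m)$. This sequence is $m$-periodic and satisfies $c_{m-1-r}=-c_r$. Its sum over a period is zero, so the rows of $H$ sum to 1.

The identity $\sum_{r=0}^{m-1}\csc^2(y+\pi r/m)=m^2\csc^2(my)$ at $y=\pi/(2m)$ gives $\sum_r(1+c_r)^2=m^2$. For $s\not\equiv0\pmod m$ we have

$$1+c_rc_{r+s}=\cot(\pi s/m)\,(c_r-c_{r+s}),$$

which gives $\sum_r(1+c_r)(1+c_{r+s})=0$. So $H$ is orthogonal.

By antisymmetry, $\sum_{r=0}^{i-1}c_r=\sum_{r=0}^{\min(i,m-i)-1}c_r$, and the terms on the right are nonnegative. Since $\cot y\ge1/(2y)$ on $(0,\pi/4]$, we obtain, for $\sqrt m\le i\le m-\sqrt m$,

$$\sum_{j\le i}H_{ij}\ge\frac1m\sum_{r=0}^{\sqrt m-1}c_r\ge\frac1{2\pi}\sum_{r=1}^{\sqrt m}\frac1r\ge\frac{\ln m}{4\pi}.\qquad\square$$

### A.3 Proof of Lemma 3.4

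Let $n$ be minimal with $B_n=5m^4$. Some point lies in $5m^4$ of the windows $I_1,\dots,I_n$. Their indices are consecutive, because the endpoints are monotone. Let $l_0$ be the first of these indices.

For $1\le i\le4$, put $l_i=l_0+im^4$ and $s_i=\log(1/\lambda_{l_i})\ge m^4$. The sequence $(D_k)$ is nondecreasing and satisfies $k-1\le D_k\le M_k$. Since $I_{l_1}$ and $I_{l_4}$ intersect,

$$\log D_{l_4}\le\log M_{l_4}\le2^{s_1}.$$

Suppose that $\log D_{l_{i+1}}>\sqrt{s_i}$ for $i=1,2,3$. Then $s_1,s_2,s_3$ are finite, and the case $i=3$ gives $s_3<4^{s_1}$. The cases $i=1,2$ give $s_{i+1}+1>2^{\sqrt{s_i}}$. For large $m$, this implies first $s_2\ge9s_1^2$ and then $s_3+1>8^{s_1}$, a contradiction.

Hence $\log D_{l_{i+1}}\le\sqrt{s_i}$ for some $i\le3$. Take $k_0=l_i$ and $D=D_{l_{i+1}}$. Since $k_m=l_i+m^3\le l_{i+1}\le n$, all the assertions hold. □
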